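# COUNTING UP TO THE SOLUTION OF A P-MATRIX LINEAR COMPLEMENTARITY PROBLEM WITH SIGN INFORMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Cottle asked whether the complementary bases used in solving a P-matrix linear complementarity problem can be made to increase in some binary number system. We treat this question for nondegenerate problems of order $n$ and for rules that see only the signs of the tableaux they visit and the ranking of the basic variables. For $n\ge2$, no Bard-type rule of this kind can do it. If arbitrary principal pivots are allowed, then in every number system, every such rule that always counts upward to the solution visits at least $(3/2)^n$ bases on some problem. This bound is sharp up to a polynomial factor. We prove that there is a Gray code in which a deterministic rule counts upward to the solution of every such problem in $O(n^5(3/2)^n)$ single pivots. Neither the base-2 system nor the reflected Gray code attains this rate.

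## 1. Introduction.

The linear complementarity problem $(q,M)$ of order $n$ asks for vectors $w,z$ with

$$w=q+Mz,\qquad w\ge0,\quad z\ge0,\qquad z^Tw=0 .$$

When $M$ is a P-matrix, one whose principal minors are all positive, there is exactly one solution, and it can be found by principal pivoting. Murty [10] and Fathi [5] gave examples on which standard methods use all $2^n$ complementary bases. Cottle [4] discovered that on these examples the methods count from $0$ to $2^n-1$ in the reflected Gray code.

Cottle ends his paper by asking whether counting can be put to use. Can the bases always be chosen so that their binary representations increase in some number system? A method with this property could never circle.

The question has content only if the information available to the method is limited. With unrestricted use of the data, one could solve the problem first and then follow a shortest path to the solution, which increases in base 2. Cottle raises the question in connection with the digraph model of Stickney and Watson [13], where a method learns the signs of the basic variables at each basis it visits. We adopt that model. For the negative results on P-matrices, we also reveal the signs of the whole tableau and the ranking of the basic variables by magnitude. All problems are assumed nondegenerate.

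Under these assumptions the answer has three parts.

* Whatever the number system, a rule that always counts upward to the solution must visit at least $(3/2)^n$ bases on some problem. This holds even with block pivots, randomization and unlimited computation. For rules that see only the signs of the basic variables, it holds already for symmetric positive definite matrices, and the nasty problem has $M=I$.
* There is a Gray code in which a deterministic rule counts upward to the solution of every P-matrix problem in $O(n^5(3/2)^n)$ single pivots. Thus the constant $3/2$ is exact.
* For $n\ge 2$, a rule that starts from the identity basis and always counts upward to the solution must sometimes exchange a basic variable that is already positive. It cannot be of Bard type.

Section 2 makes the model precise. The code is built in Section 3 and applied in Section 4. Section 5, which can be read directly after Section 2, contains the lower bounds. Related work and the limits of the results are discussed in Section 6.

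## 2. Notation and background.

Let $Q_n=\{0,1\}^n$, and let $\oplus$ denote addition modulo 2. A vertex $v\in Q_n$ represents the complementary basis in which $z_i$ is basic if $v_i=1$ and $w_i$ is basic if $v_i=0$. Solving for the basic variables gives the *tableau* at $v$,

$$(\text{basic variables})=q^v+M^v\,(\text{nonbasic variables}),$$

whose $i$-th row and column belong to the pair $w_i,z_i$. The problem is *nondegenerate* if no $q^v$ has a zero component. From now on, a *problem* is a nondegenerate problem with a P-matrix. Its *solution* is the unique vertex with $q^v>0$.

We use three known facts.

**(F1)** Each $M^s$ is a P-matrix (Tucker [15]). Thus $(q^s,M^s)$ is again a problem, and its tableau at $v$ is the tableau of $(q,M)$ at $s\oplus v$.

**(F2)** A *face* of $Q_n$ is obtained by fixing some coordinates and leaving the others free. Every face contains exactly one vertex $v$, its *sink*, such that $q^v_i>0$ for all free coordinates $i$ (Stickney and Watson [13]).

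**(F3)** Call the array $(\operatorname{sgn}q^v_i)_{v,i}$ the *orientation* of the problem. The problems of order $n$ have at most $2^{(n+4)(n^2+n)}$ different orientations (Foniok, Gärtner, Klaus and Sprecher [6, proof of Theorem 3.3]).

We interpret "number system" as broadly as possible. A *numbering* is any bijection $\rho:Q_n\to\{0,\dots,2^n-1\}$. It is a *Gray code* if vertices with consecutive numbers differ in one coordinate.

The *pattern* at $v$ consists of the signs of all entries of $q^v$ and $M^v$, together with the signs of all differences $|q^v_i|-|q^v_j|$.

**Definition.** A *counting rule* for $\rho$ visits vertices $v^0,v^1,\dots$ with

$$\rho(v^0)<\rho(v^1)<\cdots ,$$

choosing each vertex from knowledge of the patterns at the vertices already visited. It *solves* a problem if it visits the solution, at which point it stops. It is a *sign rule* if it uses only the signs of the vectors $q^v$.

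A rule may depend on $n$ and $\rho$ in any way, and its memory and computing time are unrestricted. Rules are deterministic unless we say otherwise. A step may change any set of coordinates (a *block pivot*). It is a *single pivot* if it changes just one, and it is of *Bard type* if $q^v_i<0$ for every coordinate $i$ that it changes.

Walking through an entire Gray code is a counting rule that solves every problem. The issue is how much of the walk can safely be omitted.

## 3. Properties of a scrambled Gray code.

Let $n\ge8$, and put

$$h=\lceil\log_2n\rceil+1,\qquad m=n-h-2 .$$

Then $m\ge2$ and $2n\le2^h<4n$. Write a vertex of $Q_n$ as $(x,y,a,b)$, where $x\in Q_m$ is its *address*, $y\in Q_h$ is its *track*, and $a,b$ are bits. We first order the addresses. The remaining coordinates will provide room to turn this order into a hamiltonian path.

Let $x|j$ be the word $x_1\cdots x_j$, which is empty for $j=0$. Let $f$ be any function assigning a bit to each binary word of length less than $m$. Define the *digits* of $x$ by

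$$d_j(x)=x_j\oplus f\big(x|(j-1)\big),\qquad j=1,\dots,m. \tag{1}$$

Two addresses agree in their first $j$ coordinates if and only if they agree in their first $j$ digits. We order the addresses lexicographically by their digits. For a word $p$ of length at most $m$, let $\operatorname{first}(p)$ and $\operatorname{last}(p)$ be the first and last addresses beginning with $p$. Their remaining digits are all $0$ and all $1$, respectively.

Let $j(x)$ be the position of the last digit $1$ of $x$, and let $t(x)$ be the position of its last digit $0$. Each is taken to be $0$ when there is no such digit. Exactly one of $j(x),t(x)$ equals $m$. If $x'$ immediately follows $x$, then $j(x')=t(x)$, and this is the first coordinate in which $x$ and $x'$ differ.

Choose distinct tracks $y^0=0,y^1,\dots,y^{m-1}$ with an even number of ones, and a track $y^m$ with an odd number of ones. This is possible since $2^{h-1}\ge m$. To each address $x$ we attach two paths in $Q_{n-1}$, ignoring the bit $b$ for the moment.

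*The link $L(x)$.* Let $x^-$ be the address preceding $x$; if $x$ is the first address, let $x^-=0$. The link runs from $(x^-,y^{j(x)},0)$ to $(x,y^{j(x)},0)$, changing the coordinates in which $x^-$ and $x$ differ from left to right. We call $j(x)$ its *type*.

*The tour $T(x)$.* The tour runs from $(x,y^{j(x)},1)$ to $(x,y^{t(x)},1)$ and passes exactly once through each vertex $(x,y,1)$, $y\in Q_h$.

The tour exists because any two vertices of opposite parity in a cube are the ends of a hamiltonian path [7]. This is clear in dimension one. In higher dimension, split the cube along a coordinate in which the two vertices differ. By induction, traverse the first half so as to end at a neighbor of the starting vertex, cross over, and traverse the second half. We fix the tours by making least-index choices in this recursion.

Table 1 shows the order and the links for $m=2$, with $f=1$ on the empty word and $f(0)=f(1)=0$.

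| digits | $x$ | $j(x)$ | $t(x)$ | addresses on $L(x)$ |
|---|---|---|---|---|
| 00 | 10 | 0 | 2 | 00, 10 |
| 01 | 11 | 2 | 1 | 10, 11 |
| 10 | 00 | 1 | 2 | 11, 01, 00 |
| 11 | 01 | 2 | 0 | 00, 01 |

Table 1.

**Proposition 1.** *Listing $L(x)$ and then $T(x)$, for all addresses $x$ in order, gives a path $\Pi$ in $Q_{n-1}$ without repeated vertices. It starts at $0$ and contains every vertex with $a=1$.*

**Proof.** At each junction of a link and a tour, only $a$ changes. The tours partition the vertices with $a=1$, while the links have $a=0$. It remains to show that the links are disjoint.

Links of different types use different tracks, and there is only one link of type $0$. If $L(x)$ has type $j\ge1$, all addresses on it begin with $x|(j-1)$. This word and $j$ determine $x$, whose remaining digits are $1,0,\dots,0$. Hence two different links of type $j$ cannot meet. □

Write $\Pi=\pi_1,\pi_2,\dots$ and pass to the path

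$$(\pi_1,0),(\pi_1,1),(\pi_2,1),(\pi_2,0),(\pi_3,0),(\pi_3,1),\dots$$

in $Q_n$. Whenever $(x,y,0)$ is not on $\Pi$, replace the step from $(x,y,1,b)$ to $(x,y,1,1-b)$ by the *detour*

$$(x,y,1,b),\ (x,y,0,b),\ (x,y,0,1-b),\ (x,y,1,1-b).$$

By Proposition 1, the result is a hamiltonian path of $Q_n$ starting at $0$. Let $\rho_f$ be the corresponding Gray code.

For each link of positive type, cut this path just after the two copies of the link's initial vertex. Each resulting piece contains one tour. The piece containing $T(x)$ is the *stage* $S(x)$. The stages occur in the order of their addresses. Unless $x$ is the last address, $S(x)$ ends at a vertex of the form

$$(x,y^{t(x)},0,b). \tag{2}$$

**Proposition 2.** *Every stage has at most $18n$ vertices. A vertex with address $x$ either lies in $S(x)$, or has track $y^j$ for some $j$ and lies in $S(\operatorname{first}(x|j))$.*

**Proof.** The stage $S(x)$ has at most $4\cdot2^h<16n$ vertices with address $x$. Its other vertices come from $L(x)$, and there are at most $2m$ of them.

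Now take a vertex with address $x$. If it comes from a tour, a detour, or the initial vertex of a link of positive type, it lies in $S(x)$. Otherwise it comes from a link $L(x')$ of some type $j$, has track $y^j$, and lies in $S(x')$. When $j\ge1$, the first step of this link changes coordinate $j$, and the later steps change only later coordinates. So $x|j=x'|j$, which is also true for $j=0$. All digits of $x'$ after the $j$-th are zero, whence $x'=\operatorname{first}(x|j)$. □

The next proposition shows that long portions of the code can be passed over quickly.

**Proposition 3.** *Let $x$ be an address and $1\le j\le m$. One can go from the end of $S(x)$ to the end of $S(\operatorname{last}(x|j))$ in at most $18n(m-j)$ single pivots, each of which increases $\rho_f$.*

**Proof.** Suppose $x\ne\operatorname{last}(x|j)$, and let $i$ be the least index greater than $j$ with $d_i(x)=0$. Put $t=t(x)$, so that $t\ge i$. In the vertex (2), change coordinate $i$. The new vertex has track $y^t$; call its address $\tilde x$.

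By Proposition 2, this vertex lies in $S(x')$, where $x'$ is either $\tilde x$ or $\operatorname{first}(\tilde x|t)$. In both cases $x'|i=\tilde x|i$. Hence $x'$ has the same first $i-1$ digits as $x$, and $d_i(x')=1$. Thus $x'$ comes after $x$, and the pivot has increased $\rho_f$. Now follow the code to the end of $S(x')$.

This round takes at most $18n$ pivots. After it, $x'|j=x|j$, and the digits of $x'$ in positions $j+1,\dots,i$ are all $1$. At most $m-j$ rounds therefore bring us to the end of $S(\operatorname{last}(x|j))$. □

## 4. Application to P-matrix problems.

We first give a rule that works for every $f$. We then choose one $f$ that is good for all problems simultaneously.

### 4.1 The rule.

Fix a problem. For a word $p$, let $F(p)$ be the face of $Q_n$ consisting of the vertices that begin with $p$. Call an address $x$ *live* if

$$d_j(x)=1\ \Longrightarrow\ \text{the sink of }F\big(x|(j-1)\big)\text{ lies in }F(x|j),\qquad j=1,\dots,m. \tag{3}$$

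The first address is live, and so is the address of the solution. If $x$ is live, then every $\operatorname{first}(x|j)$ is live and comes no later than $x$.

**Lemma 1.** *Let $x$ be live, and suppose the sink $s$ of $F(x)$ is not the solution. Let $k$ be the largest index with $q^s_k<0$. Then $k\le m$, and the next live address after $x$ is the immediate successor of $\operatorname{last}(x|k)$.*

**Proof.** Since $s$ is the sink of $F(x)$, we have $k\le m$. By the choice of $k$, the vertex $s$ is the sink of $F(x|i)$ for $k\le i\le m$, but it is not the sink of $F(x|(k-1))$.

If the sink of $F(x|(k-1))$ lay in $F(x|k)$, it would be the sink of that face too, and would equal $s$ by (F2). So it lies in the other half of $F(x|(k-1))$. Since $x$ is live, $d_k(x)=0$. The successor of $\operatorname{last}(x|k)$ therefore has digits

$$d_1(x),\dots,d_{k-1}(x),1,0,\dots,0,$$

and it satisfies (3).

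An address strictly between $x$ and this successor first differs from $x$ in some position $i>k$, where its digit is $1$. The sink of $F(x|(i-1))$ is $s$, and $s_i=x_i$. Such an address violates (3) at $i$. □

The rule is as follows. It stops as soon as it visits the solution.

*Step 0.* Let $x$ be the first address. Starting at the vertex $0$, walk through $S(x)$.

*Step 1.* Find the sink $s$ of $F(x)$ among the vertices already visited. Let $k$ be the largest index with $q^s_k<0$.

*Step 2.* Go to the end of $S(\operatorname{last}(x|k))$ as in Proposition 3. Walk through the following stage, replace $x$ by the address of that stage, and return to Step 1.

**Lemma 2.** *This is a sign rule that counts in $\rho_f$ and uses single pivots. It solves a problem with $Z$ live addresses after visiting at most $18n^2Z$ vertices.*

**Proof.** We claim that whenever Step 1 begins, $x$ is live and the stages of all live addresses up to $x$ have been walked through in full. This is true after Step 0.

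If it is true for $x$, then all the stages $S(\operatorname{first}(x|j))$, $0\le j\le m$, have been walked through. By Proposition 2, every vertex of $F(x)$ has been visited. So the sink $s$ can be identified from the signs already seen. It is not the solution, since the rule has not stopped. By Lemma 1, Step 2 leads to the next live address, which proves the claim.

The address of the solution is live, so the rule stops no later than the end of its stage. Every move is a single pivot that increases $\rho_f$. Step 0 visits at most $18n$ vertices, and each execution of Step 2 visits at most $18n(m-k)+18n\le18n^2$. □

### 4.2 The choice of the code.

**Lemma 3.** *Fix a problem and an integer $r\ge1$. Suppose that the values of $f$ are unbiased random bits, and that every set of at most $rm$ of them is independent. Then the number $Z$ of live addresses satisfies*

$$\Pr\big[Z\ge2r(3/2)^m\big]\le2^{-r}.$$

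**Proof.** Whether an address is live depends on at most $m$ values of $f$. Expanding $Z^r$ as a sum over $r$-tuples of addresses shows that $\mathbf E Z^r$ is the same as if all values of $f$ were independent. We compute it under that assumption.

For a word $p$ of length $m-l$, let $Z(p)$ count the addresses that begin with $p$ and satisfy (3) for all $j>m-l$. We prove by induction on $l$ that

$$\mathbf E\,Z(p)^k\le k!\,(3/2)^{lk}\qquad\text{for all integers }k\ge0. \tag{4}$$

For $l=0$ we have $Z(p)=1$. For $l\ge1$, let $p'$ be the one-bit extension of $p$ for which $F(p')$ contains the sink of $F(p)$, and let $p''$ be the other extension. At position $m-l+1$, condition (3) always admits $p'$. It admits $p''$ exactly when $f(p)$ equals the last bit of $p''$. Hence

$$Z(p)=Z(p')+\xi\,Z(p''),$$

where $\xi$ is an unbiased bit and the three variables on the right are independent. It follows that

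$$\begin{aligned}
\mathbf E\,Z(p)^k&=\mathbf E\,Z(p')^k+\frac12\sum_{i=0}^{k-1}\binom ki\,\mathbf E\,Z(p')^i\;\mathbf E\,Z(p'')^{k-i}\\
&\le\Big(1+\frac k2\Big)\,k!\,(3/2)^{(l-1)k}.
\end{aligned}$$

Since $1+k/2\le(3/2)^k$, this proves (4). Taking $l=m$ and $k=r$, Markov's inequality bounds the probability in question by $r!/(2r)^r\le2^{-r}$. □

**Theorem 1.** *For every $n\ge8$ there are a Gray code and a deterministic sign rule counting in it with the following property. Starting from the identity basis and using single pivots, the rule solves every nondegenerate P-matrix problem of order $n$ after visiting at most $72\,n^5(3/2)^n$ bases.*

*The code and the rule are specified by a string of $O(n^5)$ bits. Given this string, each pivot is selected in time polynomial in $n$.*

**Proof.** Put $r=(n+4)(n^2+n)+n$, so that $r\le2n^3$. Represent the field with $2^m$ elements by binary words of length $m$. Encode each word of length less than $m$ as a field element by prefixing a $1$ and padding on the left with zeros. Choose a uniformly random polynomial of degree less than $rm$ over this field, and let $f(p)$ be the last bit of its value at $p$. By interpolation, $f$ satisfies the hypothesis of Lemma 3.

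For given $f$, the live addresses depend only on the orientation of the problem. By (F3) and Lemma 3, the probability that some problem has $Z\ge2r(3/2)^m$ is at most

$$2^{(n+4)(n^2+n)}\,2^{-r}=2^{-n}.$$

Fix an $f$ for which this does not happen. Lemma 2 then bounds the number of bases by $18n^2\cdot4n^3(3/2)^m\le72n^5(3/2)^n$.

The field and the polynomial are described by $O(rm^2)=O(n^5)$ bits, and from them any given link or tour can be listed in polynomial time. To find the detours in $S(x)$, it suffices to inspect one link of each type, as in the proof of Proposition 1. Every stage has an even number of vertices, so it begins at a vertex with an even number of ones; this determines the bit $b$. Thus any stage can be listed in polynomial time. Proposition 2 leaves at most two candidates for the stage of a given vertex.

Finally, Step 1 needs only the signs seen in the stages $S(\operatorname{first}(x|j))$, $0\le j\le m$. When $x$ is replaced in Step 2, the only new stage on this list is the one just walked through. So only polynomially many signs need be kept. □

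**Remark 1.** The proof does not exhibit a particular string, but a random choice succeeds with probability at least $1-2^{-n}$. The choice is made once for each $n$, before any problem is presented.

## 5. Lower bounds for an arbitrary number system.

### 5.1 Unrestricted pivots.

A counting rule cannot return to a vertex that it has passed over. It must therefore visit every vertex that might still be the solution when its turn comes. We show that there are many such vertices, even for trivial problems.

For $s,u\in Q_n$, let $[s,u]$ be the smallest face containing both. Its free coordinates are those in which $s$ and $u$ differ.

**Lemma 4.** *There are problems $P(s,u)$, for $s,u\in Q_n$, such that*

(i) *the solution of $P(s,u)$ is $u$;*

(ii) *$P(s,u)$ and $P(s,s)$ have the same pattern at every vertex outside $[s,u]$;*

(iii) *in $P(s,s)$, we have $q^v_i<0$ if and only if $v_i\ne s_i$.*

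*There is a second such family, with "pattern" in (ii) replaced by "signs of $q^v$", in which all matrices are symmetric and positive definite. In that family $P(s,s)$ has $M=I$ and $q_i=(-1)^{s_i}$.*

**Proof.** First let $s=0$, and put $\alpha=\{i:u_i=1\}$. Let $N$ have entry $1$ in position $(i,j)$ when $i\in\alpha$ and $j\notin\alpha$, and zeros elsewhere. Consider

$$M=I-2N,\qquad q_i=\begin{cases}-1,&i\in\alpha,\\ \ \ \,1,&i\notin\alpha.\end{cases} \tag{5}$$

After a permutation of the indices, $M$ is triangular with unit diagonal, so it is a P-matrix.

At a vertex $v$, put $\beta=\{i:v_i=1\}$ and $\tau=|\beta\setminus\alpha|$. The basic solution satisfies

$$w_j-z_j=1\quad(j\notin\alpha),\qquad w_i-z_i=-1-2\sum_{j\notin\alpha}z_j=2\tau-1\quad(i\in\alpha).$$

Thus $1\le|q^v_i|\le2n-1$ for all $v$ and $i$, and $q^u>0$. If $v\notin[0,u]$, then $\tau\ge1$, and the negative components of $q^v$ are exactly those indexed by $\beta$.

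*The first family.* Let $E$ be the matrix of ones, and replace $M$ by $I-2N-\varepsilon E$. For small $\varepsilon>0$ this is still a P-matrix, no component of any $q^v$ changes sign, and $1/2<|q^v_i|<2n$. Every principal submatrix of $2N+\varepsilon E$ is positive. For small $\varepsilon$ it also has spectral radius less than $1$, because the principal submatrices of $N$ are nilpotent. The Neumann series therefore shows that $M_{\beta\beta}^{-1}$ is positive.

With $\gamma$ the complement of $\beta$, we have

$$M^v=\begin{pmatrix}M_{\beta\beta}^{-1}&-M_{\beta\beta}^{-1}M_{\beta\gamma}\\[2pt] M_{\gamma\beta}M_{\beta\beta}^{-1}&M_{\gamma\gamma}-M_{\gamma\beta}M_{\beta\beta}^{-1}M_{\beta\gamma}\end{pmatrix}.$$

All off-diagonal entries of $M$ are negative. Hence the rows of $M^v$ indexed by $\beta$ are positive, and the off-diagonal entries of the other rows are negative. The diagonal is positive by (F1). So the signs of $M^v$ do not depend on $u$.

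Now let $D$ be diagonal with $D_{ii}=(4n)^i$, and define $P(0,u)=(Dq,DMD^{-1})$. Its tableau at $v$ is $(Dq^v,DM^vD^{-1})$. No sign has changed, and the magnitudes of the basic variables now increase strictly with the index at every vertex. This proves (i)–(iii) for $s=0$. For general $s$, let $P(s,u)$ be the tableau of $P(0,s\oplus u)$ at $s$, and apply (F1).

*The second family.* Take the unperturbed problem (5) with $\alpha=\{i:s_i\ne u_i\}$, and pass to its tableau at $s$. By (F1), this problem has the required solution and the required signs of $q^v$. Its matrix has the form $I+N'$, where $N'$ again vanishes outside the positions $(i,j)$ with $i\in\alpha$, $j\notin\alpha$.

Replace the matrix by $I+N'+\varepsilon N'^T$. For small $\varepsilon>0$, it remains a P-matrix and the signs of all $q^v$ are unchanged. Then multiply the rows of the matrix and the components of the constant vector indexed by $\alpha$ by $\varepsilon$. This only rescales the corresponding variables $w_i$. The result is a symmetric P-matrix, which is positive definite. For $u=s$ the set $\alpha$ is empty, and we obtain the stated problem with $M=I$. □

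**Theorem 2.** *Let $\rho$ be any numbering of $Q_n$. Let $R$ be a counting rule for $\rho$, possibly randomized, which may start anywhere and use block pivots.*

(a) *Suppose $R$ solves each nondegenerate P-matrix problem of order $n$ with probability at least $\theta$. Then the expected number of bases it visits, averaged over the $2^n$ problems $P(s,s)$ of the first family, is at least $\theta\,(3/2)^n$.*

(b) *Suppose $R$ is a sign rule that solves each nondegenerate symmetric positive definite problem of order $n$ with probability at least $\theta$. Then the same bound holds for the average over the problems $(q,I)$, $q\in\{-1,1\}^n$.*

*In particular, a deterministic rule that solves every problem in the respective class visits at least $(3/2)^n$ bases on one of them.*

**Proof.** Use the first family of Lemma 4 for (a) and the second for (b). Call a pair $(s,u)$ *critical* if $u$ has the smallest number in the face $[s,u]$.

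Let $(s,u)$ be critical. Every vertex numbered below $u$ lies outside $[s,u]$, so $R$ receives the same information there from $P(s,u)$ as from $P(s,s)$. Run $R$ on both problems with the same random choices. The runs agree up to and including the first visited vertex, if any, whose number is at least $\rho(u)$. If $R$ solves $P(s,u)$, that vertex is $u$. Hence $R$ visits $u$ on the problem $P(s,s)$ with probability at least $\theta$.

It remains to count the critical pairs. Each face equals $[s,u]$ for exactly one of them: $u$ is the vertex of the face with the smallest number, and $s$ is the opposite vertex of the face. The cube has $3^n$ faces, so there are exactly $3^n$ critical pairs, whatever the numbering. Summed over the $2^n$ problems $P(s,s)$, the expected number of visits is therefore at least $\theta\,3^n$. □

By Lemma 4(iii), every Bard-type method solves each $P(s,s)$ in at most $n$ pivots. The exponential cost comes from the requirement never to overshoot the solution.

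For the two number systems discussed in [4], the same argument gives more. Let $\phi_1=\phi_2=1$, $\phi_3=2,\dots$ be the Fibonacci numbers.

**Corollary.** *Under the hypotheses of Theorem 2 with $\theta=1$, take $s=(1,\dots,1)$. On $P(s,s)$, with probability one, a rule counting in base 2 visits all $2^n$ bases, and a rule counting in the reflected Gray code visits at least $\phi_{n+2}\ge\big((1+\sqrt5)/2\big)^n$ bases.*

**Proof.** The free coordinates of $[s,u]$ are those with $u_i=0$. In base 2, every pair $(s,u)$ is therefore critical.

In the reflected Gray code, the base-2 digits of $\rho(u)$ are $b_i=u_1\oplus\cdots\oplus u_i$. The vertex of a face with the smallest number is found by making $b_i=0$ at each free coordinate, from left to right. Put $b_0=0$. Since $u_i=0$ means $b_i=b_{i-1}$, the pair $(s,u)$ is critical exactly when $b_1\cdots b_n$ has no two consecutive ones. There are $\phi_{n+2}$ such words. □

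**Remark 2.** As a statement about the average, Theorem 2 with $\theta=1$ is exact. The definition of live addresses and Lemma 1 remain valid for $m=n$. Take $f=0$, so that the order is base 2, and move from each live vertex to the next by a block pivot. This rule solves every problem. On $P(s,s)$ it visits exactly the vertices $u\le s$ (componentwise), and their average number is $(3/2)^n$.

### 5.2 Bard-type pivots.

The rule of Section 4 sometimes exchanges a positive basic variable. This cannot be avoided.

**Theorem 3.** *Let $n\ge2$, and let $\rho$ be any numbering. No counting rule for $\rho$ that starts at $0$ and makes only Bard-type steps, single or block, solves all nondegenerate symmetric positive definite problems of order $n$.*

**Proof.** Let $n=2$, and suppose there is such a rule. Consider the three problems in Table 2.

| | $M$ | $q=q^{00}$ | $q^{10}$ | $q^{01}$ | $q^{11}$ |
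|---|---|---|---|---|---|
| A | $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ | $(-3,1)$ | $(\frac32,-\frac12)$ | $(-\frac52,-\frac12)$ | $(\frac53,\frac13)$ |
| B | $\left(\begin{smallmatrix}1&3\\3&10\end{smallmatrix}\right)$ | $(-1,-2)$ | $(1,1)$ | $(-\frac25,\frac15)$ | $(4,-1)$ |
| C | $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ | $(-1,-2)$ | $(\frac12,-\frac32)$ | $(1,2)$ | $(-1,3)$ |

Table 2.

On A, the only Bard-type path is $00,10,11$, so $\rho(10)<\rho(11)$. Interchanging the two indices in A gives $\rho(01)<\rho(11)$.

Problems B and C have the same pattern at $00$, so the rule makes the same first step on both. If this step leads to $01$ or $11$, then on B the rule must pass through $11$ and continue to $10$. If it leads to $10$, then on C the rule must continue to $11$ and then to $01$. In either case $\rho$ decreases, a contradiction.

For $n>2$, take the direct sum of each matrix with an identity matrix, and extend $q$ by ones. A Bard-type step never changes the added coordinates. □

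## 6. Some connections with other literature.

Orientations of the cube with property (F2) are now called *unique sink orientations*, following Szabó and Welzl [14]. Without any requirement of monotonicity, they find the sink with $O(1.61^n)$ vertex evaluations deterministically, and with $O(1.47^n)$ expected evaluations by a randomized method. The recursion behind Lemma 1 is the simplest case of their product algorithm: solve one facet, and solve the opposite facet if necessary. Its expected cost $(3/2)^n$, when the facet is chosen at random, is known from their work. The selection of the largest negative index is Murty's [9], [10]. What Theorem 1 adds is that this recursion can be carried out by single pivots, in increasing order, in one Gray code that serves for all problems. Theorem 2 shows that no counting rule has a better exponential rate.

Several other tools are borrowed. The digits (1) are the nested scrambling used by Owen [11] in numerical integration. Polynomials as a source of limited independence go back to Joffe [8], and fixing one random string for all inputs is Adleman's argument [1]. The count (F3) is what makes that argument available for real data. The types of the links after the first run through Cottle's pivot sequence $k_m$ [4].

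For abstract orientations, reorienting a face into which all adjacent edges point is a device of Schurr and Szabó [12]. Lemma 4 realizes a case of it by matrices, while concealing the change from the whole pattern outside the face. Their almost quadratic lower bound for unrestricted sink finding has recently been improved to almost cubic and superpolynomial bounds [17], [18]. Those results are stated for abstract orientations. Weber and Widmer [16] and Borzechowski and Weber [3] give logarithmic and linear lower bounds for orientations arising from P-matrices and P-matroids, respectively. Theorem 2 restricts the rules, but it is exponential and uses actual P-matrices. Gray codes have also been built into pivot rules for a different purpose by Adler, Papadimitriou and Rubinstein [2]. We know of no earlier treatment of Cottle's question.

Three matters are left open. The first is the polynomial factor between Theorems 1 and 2. The second is the best rate for counting rules on all unique sink orientations, to which (F3) does not apply. The third is the effect of relaxing the model. Our lower bound does not cover rules that use ratio tests, as Lemke's method does, or rules that may occasionally step backward in the numbering, even if only at the final step.
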